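# How large must a conic ambiguity set be to express independence?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust MPC with conic representable ambiguity describes $N$ disturbances through $n$ generalized moments. We determine how much independence such a description can retain. The disturbances are bounded and i.i.d., the set contains their true law, and the same set must serve a family of linear responses. The test functions, the cone and the amount of data are arbitrary. For $N\le n\le N^2$, the best set overestimates the variance of the worst response by a factor of order $N^2/n$. For plants made of $m\ge2$ undamped oscillators and $n=N^s$ with $1\le k<s<k+1$, we compute the optimal average value-at-risk back-off as $N\to\infty$. It equals the worst case over $k$-wise independent Gaussian modes. Hence the certainty equivalent back-off for these plants requires size $N^{m-o(1)}$. Moreover, in the limit of large $m$, no exponent $s<4$ improves on the Cantelli back-off, which size $N^2$ already provides.

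## I. Introduction

Stochastic MPC owes much of its advantage over robust MPC to independence: $N$ independent disturbances add up to order $\sqrt N$ instead of $N$. *Distributionally robust optimization* keeps this advantage only as far as its ambiguity set encodes independence. Coppens and Patrinos [1] use *conic representable* sets for this purpose, with a number of constraints linear in the horizon. We ask what any conic representable set can achieve in that role.

Consider $x_{t+1}=Ax_t+Bu_t+Dw_t$ under affine disturbance feedback. A scalar output at the end of the horizon has the form $g^\top x_N=\bar z+a\cdot\mathbf w$, where $\mathbf w=(w_0,\dots,w_{N-1})$. We call $a\in\mathbb R^N$ the *response*. An ambiguity set $\mathcal A$ assigns to it
$$
J_{\mathcal A}(a)=\sup_{\nu\in\mathcal A}\mathbb E_\nu[(a\cdot\mathbf w)^2],\qquad 
R_{\mathcal A}(a)=\sup_{\nu\in\mathcal A}\mathrm{AVaR}^\nu_\alpha[a\cdot\mathbf w].
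$$
The first is the predicted terminal cost $(g^\top x_N)^2$ when $\bar z=0$. The second is the *back-off*: a risk constraint on the output reads $\bar z\le-R_{\mathcal A}(a)$. As in [1], the set describes the disturbance and is not tailored to $a$.

For bounded i.i.d. disturbances and conic sets of size $n$ that contain the true law, our contributions are the following: *(i)* for $N\le n\le N^2$, the best bound on $J_{\mathcal A}$ over unit responses has order $N^2/n$, and the best bound on $R_{\mathcal A}$ has order $N/\sqrt n$; *(ii)* for $n=N^s$, $s<k+1$ and $N\to\infty$, every such set admits, up to a vanishing error, any given $k$-wise independent coupling of the modes of most oscillator plants of fixed order; *(iii)* this gives the exact limit of the optimal back-off for these plants at every noninteger $s>1$.

Independence has been modeled through second moments across time in [3], through infinitely many constraints in [4], and through structured transport sets in [5], [6]. The loss from keeping only marginals was studied in [7], and the limits of scalar power moments in [8]. Each of these works fixes the type of constraint. We know of no earlier lower bound on the cost of expressing independence that covers arbitrary test functions.

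In other fields, low-degree polynomials are known to be optimal up to a constant in the exponent, for linear programming relaxations [9] and statistical queries [10]. A staircase with sharp exponents appears in [11] for random features in $L^2$. Conic duality instead leads to one-sided approximation in $L^1$, where orthogonality alone does not force a proportional dimension [12]. Our proof of *(ii)* combines truncation with the lacunarity argument that [12] uses in $L^p$, $p>1$, and with the correction by duality of [13]. The link between $k$-wise independence and the moment problem, which we use to evaluate constants, is familiar from [14].

After the preliminaries, §II reduces conic ambiguity to moment matching. Then §III treats sizes up to $N^2$ and §IV treats all polynomial sizes. Two auxiliary results about Gaussian vectors are proved in the appendix.

### A. Notation and preliminaries

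Let $\mathbb N_{a:b}=\{a,\dots,b\}$ and $[\cdot]_+=\max(0,\cdot)$. We write $\gamma_m$ for the standard Gaussian law on $\mathbb R^m$, and $\gamma=\gamma_1$. Entropy $H$ is measured in bits. A *trigonometric polynomial* is a finite linear combination of functions $e^{i\theta\cdot y}$ with real $\theta$.

*Disturbances:* The $w_t$ are i.i.d. with a fixed law $\mu_\star$ on $\mathcal W=[-r,r]$, with mean $0$ and variance $1$. In particular $\mathbb E|w_t|\ge1/r$. Expectations and $L^p$ norms of functions of $\mathbf w$ refer to $\mu=\mu_\star^{\otimes N}$ unless indicated otherwise. We put $\rho_{\mathcal A}[z]=\sup_{\nu\in\mathcal A}\mathbb E_\nu[z]$.

*Average value-at-risk:* Fix $\alpha\in(0,1)$. Recall that
$$
\mathrm{AVaR}_\alpha[z]=\min_\tau\{\tau+\alpha^{-1}\mathbb E[z-\tau]_+\}=\max\{\mathbb E[\xi z]:0\le\xi\le\alpha^{-1},\ \mathbb E\xi=1\}.
$$
It is also the average of the quantile function over $(1-\alpha,1)$. By Fatou's lemma it is therefore lower semicontinuous under weak convergence. It is continuous along weakly convergent sequences with bounded second moments. Cauchy–Schwarz gives $\mathrm{AVaR}_\alpha[z]\le\sqrt{\mathbb E z^2/\alpha}$. If $\mathbb Ez=0$, then
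$$
\tfrac{1-\alpha}{2}\,\mathbb E|z|\ \le\ \mathrm{AVaR}_\alpha[z]\ \le\ \sqrt{\tfrac{1-\alpha}{\alpha}\,\mathbb Ez^2}. \tag{1}
$$
The left side follows from $\xi=1+(1-\alpha)(1_{z>0}-\mathbb P[z>0])$. The right side, the *Cantelli back-off*, follows from $\operatorname{Var}\xi\le\alpha^{-1}-1$.

## II. Conic ambiguity and moment matching

We use the class of [1, Def. II.4] on the space of trajectories.

**Definition II.1.** A set $\mathcal A$ of probability measures on $\mathcal W^N$ is *conic of size $n$* if
$$
\mathcal A=\{\nu:\ b-E\nu-F\nu'\in\mathcal K\text{ for some finite measure }\nu'\ge0\}.
$$
Here $b\in\mathbb R^n$, $\mathcal K\subseteq\mathbb R^n$ is a closed convex cone, $E\nu=(\int e_i\,d\nu)_{i=1}^n$ for continuous *test functions* $e_i$, and $F$ has the same form. We denote by $\mathfrak C(N,n)$ the conic sets of size at most $n$ that contain $\mu$.

A data-driven set contains $\mu$ on its confidence event. Our lower bounds hold on that event, whatever the sample count.

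**Example II.2.** The parameters given for product ambiguity in [1, Lem. III.2] have size $O(N)$ and constrain only the marginals. They thus describe all couplings of the factors. If each factor contains $\mu_\star$, the coupling $w_0=\dots=w_{N-1}$ is admitted, and $a=(1,\dots,1)/\sqrt N$ has $J_{\mathcal A}(a)\ge N$. When the factors fix the first two moments, every product measure gives the value $1$. So the dual formula in that lemma is a conservative upper bound on the product risk, and equality can fail. Theorem III.2 shows that no other parameters of size $O(N)$ close this gap.

Let $V\subset L^1(\mu)$ be a finite-dimensional space containing the constants, and let $V_+$ be its cone of a.s. nonnegative elements. Define
$$
\mathcal A_V=\{\phi\mu:\ \phi\ge0\text{ bounded},\ \mathbb E[\phi f]=\mathbb E[f]\ \ \forall f\in V\}.
$$
If $\mathcal A\in\mathfrak C(N,n)$ and $V$ contains its test functions, then
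$$
\mathcal A_V\subseteq\mathcal A. \tag{2}
$$
Indeed, $E\nu=E\mu$ for $\nu\in\mathcal A_V$, so the auxiliary measure that works for $\mu$ also works for $\nu$.

We need two forms of duality. The first abstracts the correction step in [13].

**Lemma II.3.**

*(i) Let $\phi\ge0$ be bounded and $\varepsilon>0$. If $\mathbb E[\phi f]\le(1+\varepsilon)\mathbb Ef$ for all $f\in V_+$, then some $\nu\in\mathcal A_V$ satisfies $\nu\ge\phi\mu/(1+2\varepsilon)$.*

*(ii) Let $z$ be bounded and $\kappa>\rho_{\mathcal A_V}[z]$. Then some $f\in V$ satisfies $f\ge z$ a.s. and $\mathbb Ef<\kappa$.*

*Proof.* The functionals $f\mapsto\mathbb E[\psi f]$, with $\psi\ge0$ bounded, form a convex cone whose dual is $V_+$. Its closure is therefore the dual cone of $V_+$. In finite dimension, a convex set has the same interior as its closure. Hence every linear functional that is strictly positive on $V_+\setminus\{0\}$ is represented by such a $\psi$.

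For (i), represent $f\mapsto\mathbb Ef-\mathbb E[\phi f]/(1+2\varepsilon)$ by $\psi$ and take $\nu=(\psi+\phi/(1+2\varepsilon))\mu$.

For (ii), take $f=z$ if $z\in V$. Otherwise suppose that no such $f$ exists. Choose $\kappa'$ with $\rho_{\mathcal A_V}[z]<\kappa'<\kappa$, and define $\ell(f+tz)=\mathbb Ef+t\kappa'$ on $V+\mathbb Rz$. Let $f+tz\ge0$ be nonzero. If $t\ge0$, then $\ell(f+tz)\ge\mathbb E[f+tz]>0$. If $t<0$, then $f/|t|\ge z$, so $\ell(f+tz)\ge|t|(\kappa-\kappa')>0$. The first paragraph, applied to $V+\mathbb Rz$, gives $\psi\mu\in\mathcal A_V$ with $\mathbb E[\psi z]=\kappa'$. This contradicts the choice of $\kappa'$. ∎

**Remark II.4.** The lower bounds below use only (2) and $\dim V$. They therefore extend to lifted sets with auxiliary random variables [2]. To see this, fix a feasible lift of $\mu$ and replace each test function by its conditional expectation given $\mathbf w$. Conditioning on a standardized scalar component extends them to vector disturbances in the same way.

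## III. Sizes between linear and quadratic

By Lemma II.3(ii), each response with small risk has a majorant in $V$ with small mean. A volume argument will show that many sums of these majorants lie below a single function with small mean. The following Sudakov-type estimate limits how many there can be.

**Lemma III.1.** *If $\mathcal T\subseteq\{\pm1\}^{M\times N}$ and $|\mathcal T|\ge2^{MN/2}$, then*
$$
\mathbb E\max_{S\in\mathcal T}\|S\mathbf w\|_1\ge\frac{N\sqrt M}{16\sqrt2\,r}.
$$

*Proof.* Let $X,X'$ be i.i.d. random vectors in $\{\pm1\}^M$, and let $\xi$ be independent of them and uniform on $\{\pm1\}^M$. Khintchine's inequality [15] states that $\mathbb E|\xi\cdot x|\ge\|x\|_2/\sqrt2$. Since $\|X-X'\|_2\le2\sqrt M$,
$$
\mathbb E|\xi\cdot(X-X')|\ge\frac{\mathbb E\|X-X'\|_2^2}{2\sqrt{2M}}=\frac{\sum_i\operatorname{Var}X_i}{\sqrt{2M}}\ge\frac{H(X)^2}{\sqrt2\,M^{3/2}}. \tag{3}
$$
The last step uses the binary entropy bound $H(X_i)\le\sqrt{\operatorname{Var}X_i}$, subadditivity of entropy and Cauchy–Schwarz.

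We now couple $\mathbf w$ with a uniform $S\in\mathcal T$, one column at a time. First draw $\xi$. At step $t$, draw $X,X'$ independently from the conditional law of column $S_t$ given the earlier columns, and draw fresh independent $\omega,\omega'\sim\mu_\star$. Put $S_t=X$. Let $w_t$ equal $\max(\omega,\omega')$, $\min(\omega,\omega')$ or $\omega$, according as $\xi\cdot(X-X')$ is positive, negative or zero.

The first two cases are equally likely given $\xi$ and the past. So $w_t$ has conditional law $\mu_\star$, and $\mathbf w\sim\mu$. Moreover $S$ is uniform on $\mathcal T$ and independent of $\xi$. By exchangeability of $X$ and $X'$,
$$
\mathbb E[w_t\,\xi\cdot S_t]=\tfrac14\,\mathbb E|\omega-\omega'|\;\mathbb E|\xi\cdot(X-X')|,
$$
and $\mathbb E|\omega-\omega'|\ge\mathbb E|\omega|\ge1/r$. Apply (3) conditionally on the earlier columns, followed by Jensen's inequality and the chain rule for entropy:
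$$
\mathbb E[\xi^\top S\mathbf w]\ge\frac{\sum_tH(S_t\mid S_0,\dots,S_{t-1})^2}{4\sqrt2\,rM^{3/2}}\ge\frac{(MN/2)^2}{4\sqrt2\,rM^{3/2}N}.
$$
The claim follows since $\xi^\top S\mathbf w\le\|S\mathbf w\|_1$. ∎

**Theorem III.2.** *Let $N\ge2$, $\mathcal A\in\mathfrak C(N,n)$ and $\kappa=N/(128\,r\sqrt{n+N})$. All but at most $2^{3N/4}$ of the $2^N$ responses $a\in\{\pm N^{-1/2}\}^N$ satisfy*
$$
J_{\mathcal A}(a)\ge\kappa^2,\qquad R_{\mathcal A}(a)\ge(1-\alpha)\kappa/2.
$$
*Conversely, if $N\le n\le N^2$, some $\mathcal A\in\mathfrak C(N,n)$ satisfies $J_{\mathcal A}(a)\le4N^2/n$ and $R_{\mathcal A}(a)\le2N/\sqrt{\alpha n}$ whenever $\|a\|_2=1$.*

*Proof.* Let $V$ be spanned by $1$, the coordinates $w_t$ and the test functions, so that $d=\dim V\le n+N+1$. Let
$$
\Sigma=\{\sigma\in\{\pm1\}^N:\ \rho_{\mathcal A_V}[\,|\sigma\cdot\mathbf w|\,]<\kappa\sqrt N\}.
$$
All laws in $\mathcal A_V$ have mean zero. By (1), (2) and Jensen's inequality, both lower bounds hold for $a=\sigma/\sqrt N$ when $\sigma\notin\Sigma$. Suppose that $|\Sigma|>2^{3N/4}$.

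Lemma II.3(ii) gives $f_\sigma\in V$ with $f_\sigma\ge|\sigma\cdot\mathbf w|$ a.s. and $\beta:=\max_{\sigma\in\Sigma}\mathbb Ef_\sigma<\kappa\sqrt N$. Put $M=\lceil4d/N\rceil$. For a matrix $S$ with rows $\sigma_1,\dots,\sigma_M\in\Sigma$, let $f_S=\sum_if_{\sigma_i}$. Then $f_S\ge\|S\mathbf w\|_1$ a.s., and $f_S$ lies in the compact convex set
$$
K=\{f\in V_+:\ \mathbb Ef\le M\beta\}.
$$

Draw $f^*$ uniformly from $2K$, using volume in the span of $K$. For each $S$, the translate $f_S+K$ lies in $2K$ and occupies at least a fraction $2^{-d}$ of it. Every element of this translate dominates $f_S$. By averaging, some $f^*\in2K$ dominates $f_S$ for all $S$ in a set $\mathcal T$ with
$$
|\mathcal T|\ge2^{-d}|\Sigma|^M\ge2^{MN/2}.
$$
Lemma III.1 now gives $2M\beta\ge\mathbb Ef^*\ge N\sqrt M/(16\sqrt2\,r)$. Since $MN\le4d+N\le8(n+N)$, we obtain $\beta\ge N/(32r\sqrt{2M})\ge\kappa\sqrt N$, a contradiction.

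For the converse, split the horizon into $L=\lceil N/\lfloor n/N\rfloor\rceil\le4N^2/n$ blocks of length at most $n/N$. Fix $\mathbb E_\nu[w_tw_{t'}]$ at its true value whenever $t$ and $t'$ lie in the same block. This takes at most $n$ constraints, with $\mathcal K=\{0\}$. Cauchy–Schwarz over the blocks gives $J_{\mathcal A}(a)\le L\|a\|_2^2$. Finally, $R_{\mathcal A}(a)\le\sqrt{J_{\mathcal A}(a)/\alpha}$. ∎

**Remark III.3.** For these sign responses the true cost is $1$. The support alone gives $J=r^2N$ and $R=r\sqrt N$. With $n=O(N)$, as in [1], the theorem shows that for most of them no amount of data improves on the robust values by more than a constant factor.

Such responses already occur for the integrator $x_{t+1}=x_t+u_t+w_t$ used in [1]. For $\sigma_{N-1}=1$, the policy $u_0=0$, $u_t=(\sigma_{t-1}-1)w_{t-1}$ gives $x_N=x_0+\sigma\cdot\mathbf w$.

## IV. Polynomial sizes

At size $N^2$ variances can be exact, but tail risks need not be. We now determine the effect of larger sizes, using time-invariant plants whose order does not grow with $N$.

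### A. Oscillator plants

Fix $m\ge2$ and let $L=\lfloor(N-1)/2\rfloor$. The vectors $v_j\in\mathbb R^N$ with entries
$$
[v_j]_t=\sqrt{2/N}\cos(2\pi jt/N),\qquad j\in\mathbb N_{1:L},
$$
are orthonormal. Let $\mathcal J$ be the set of tuples $\mathbf j=(j_1,\dots,j_m)$ of distinct elements of $\mathbb N_{1:L}$. Define the *modes* and the response by
$$
y_{\mathbf j}=(v_{j_1}\cdot\mathbf w,\dots,v_{j_m}\cdot\mathbf w),\qquad a_{\mathbf j}=m^{-1/2}\textstyle\sum_lv_{j_l}.
$$

The response $a_{\mathbf j}$ is realized with $2m$ states and open-loop inputs. Take $A$ block diagonal with rotations by $2\pi j_l/N$. With $e=(1,0,\dots,1,0)$, take $D=Ae$ and $g=\sqrt{2/(mN)}\,e$.

Under $\mu$, Lindeberg's theorem shows that the law of $y_{\mathbf j}$ converges to $\gamma_m$ along any sequence of tuples as $N\to\infty$. The certainty equivalent back-off thus tends to $c_\infty$, the $\mathrm{AVaR}_\alpha$ of a standard Gaussian.

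For an integer $k\ge1$, let $\mathcal G_{k,m}$ be the set of laws on $\mathbb R^m$ under which any $\min(k,m)$ coordinates are independent standard Gaussians.

### B. Dependence that the test functions cannot exclude

For $I\subseteq\mathbb N_{1:m}$ and $\theta\in\mathbb R^m$, define
$$
\chi_{I,\theta}(y)=\prod_{l\in I}\big(e^{i\theta_ly_l+\theta_l^2/2}-1\big).
$$
Each factor has Gaussian mean zero, so $\chi_{I,\theta}$ is an interaction of order $|I|$. The next lemma says that $N^s$ test functions miss most interactions of order above $s$.

**Lemma IV.1.** *Fix $s\ge0$, and let $V_N\subset L^1(\mu)$ have dimension $d\le N^s+1$. There are events $G_N$ with $\mu(G_N)\to1$ such that, for every fixed $\theta$ and every $I$ with $|I|>s$,*
$$
\frac1{|\mathcal J|}\sum_{\mathbf j\in\mathcal J}\ \sup_{f\in V_N,\ \|f\|_1\le1}\big|\mathbb E[f\,1_{G_N}\,\chi_{I,\theta}(y_{\mathbf j})]\big|\ \longrightarrow\ 0.
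$$

*Proof.* Implicit constants do not depend on $N$, $V_N$ or $\mathbf j$.

*(a) Truncation.* By Auerbach's lemma, $V_N$ has a basis $f_1,\dots,f_d$ of unit $L^1$ norm whose coordinate functionals also have norm one. Let $\Psi=\sum_i|f_i|$. Then $\mathbb E\Psi=d$ and $|f|\le\|f\|_1\Psi$ for $f\in V_N$. Let $G=G_N$ be the event that $\Psi\le dN$ and
$$
\Big|\sum_t[v_j]_t[v_{j'}]_t\,(w_t^2-1)\Big|\le N^{-1/4}\qquad\forall j,j'\in\mathbb N_{1:L}. \tag{4}
$$
The inequalities of Markov and Hoeffding give $\mu(G^c)\le1/N+2N^2e^{-\sqrt N/(2r^4)}$.

Fix $p\ge2$ so large that $s+2(s+1)/p<|I|$, and let $p'=p/(p-1)$. For $f\in V_N$ with $\|f\|_1\le1$, the function $h=f1_G$ satisfies
$$
\|h\|_{p'}\le\|h\|_1^{1/p'}\|h\|_\infty^{1/p}\le(dN)^{1/p}. \tag{5}
$$

*(b) Passing to multilinear functions.* For $x\in\mathbb R^N$ let $P_x=\prod_t(1+i[x]_tw_t)$. For $T\subseteq I$ let $x_T=\sum_{l\in T}\theta_lv_{j_l}$, whose entries are $O(N^{-1/2})$. From $\log(1+iu)=iu+u^2/2+O(|u|^3)$ and (4), uniformly on $G$,
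$$
P_{x_T}=\prod_{l\in T}e^{i\theta_l\,v_{j_l}\cdot\mathbf w+\theta_l^2/2}+O(N^{-1/4}).
$$
Consequently, uniformly on $G$,
$$
\chi_{I,\theta}(y_{\mathbf j})=\sum_{T\subseteq I}(-1)^{|I\setminus T|}P_{x_T}+O(N^{-1/4}). \tag{6}
$$

*(c) Hypercontractivity.* Put $\eta=r\sqrt{p-1}$, and work in the complex $\ell^2$ space indexed by multi-indices $\beta\in\{0,1,2,\dots\}^N$. Define $\Phi(x)_\beta=(\eta x)^\beta/\sqrt{\beta!}$, so that $\Phi(x)\cdot\Phi(x')=e^{\eta^2x\cdot x'}$. Define also
$$
\hat h_\beta=(i/\eta)^{|\beta|}\,\mathbb E[h\,\mathbf w^\beta]\quad\text{for }\beta\in\{0,1\}^N,
$$
and $\hat h_\beta=0$ otherwise. Expanding $P_x$ gives $\mathbb E[hP_x]=\hat h\cdot\Phi(x)$, where the dot is the bilinear pairing.

Given $\mathbf w$, draw independent signs $\xi_t$ with means $w_t/r$. Unconditionally they are independent and uniform, and $\mathbf w^\beta=r^{|\beta|}\mathbb E[\xi^\beta\mid\mathbf w]$ for $\beta\in\{0,1\}^N$. For real coefficients $c_\beta$ on these indices,
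$$
\Big\|\sum_\beta c_\beta\eta^{-|\beta|}\mathbf w^\beta\Big\|_p\le\Big\|\sum_\beta c_\beta(p-1)^{-|\beta|/2}\xi^\beta\Big\|_p\le\|c\|_2.
$$
The first inequality is Jensen's and the second is Bonami's hypercontractive inequality [16, Ch. 9]. Hölder's inequality and (5) then give
$$
\|\hat h\|_2\le(dN)^{1/p}. \tag{7}
$$

*(d) Counting dimensions.* Let $\Delta_{\mathbf j}=\sum_{T\subseteq I}(-1)^{|I\setminus T|}\Phi(x_T)$, which has norm $O(1)$. By (6), the expectation in the lemma equals $\hat h\cdot\Delta_{\mathbf j}+O(N^{-1/4})$.

Suppose that the sets $\{j_l\}_{l\in I}$ and $\{j'_l\}_{l\in I}$ differ, and choose $l\in I$ with $j_l$ outside the second set. Then $x_T\cdot x'_{T'}$ does not depend on whether $l\in T$. The terms of $\Delta_{\mathbf j}\cdot\Delta_{\mathbf j'}$ therefore cancel in pairs, and the two vectors are orthogonal.

Draw $\mathbf j$ uniformly and condition on the relative order of $(j_l)_{l\in I}$. Then $\Delta_{\mathbf j}$ is uniform over a family of $\binom L{|I|}$ orthogonal vectors. By Bessel's inequality, $|b\cdot\Delta_{\mathbf j}|^2$ has average $O(N^{-|I|})$ for every unit vector $b$.

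The vectors $\hat h$ span a space of dimension at most $d$ that does not depend on $\mathbf j$. If $b_1,b_2,\dots$ is an orthonormal basis of it, (7) gives
$$
\sup_f|\hat h\cdot\Delta_{\mathbf j}|^2\le(dN)^{2/p}\sum_i|b_i\cdot\Delta_{\mathbf j}|^2.
$$
The right side has average $O(N^{s+2(s+1)/p-|I|})$, which tends to zero. ∎

**Theorem IV.2.** *Fix integers $k\ge1$, $m\ge2$ and a real $s\in[0,k+1)$. Let $\mathcal A_N\in\mathfrak C(N,N^s)$, let $\lambda\in\mathcal G_{k,m}$, and let $\mathcal U$ be a weakly open set of laws containing $\lambda$. As $N\to\infty$, for a fraction $1-o(1)$ of the tuples $\mathbf j\in\mathcal J$, there is a $\nu\in\mathcal A_N$ under which the law of $y_{\mathbf j}$ lies in $\mathcal U$.*

*Proof.* By Lemma A.1 we may assume that $\lambda=q\gamma_m$ for a trigonometric polynomial $q\ge0$. Since $e^{i\theta\cdot y}=e^{-\|\theta\|_2^2/2}\sum_I\chi_{I,\theta}(y)$, we can write $q=\sum_Iq_I$, where $q_I$ is a finite linear combination of functions $\chi_{I,\theta}$.

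The marginal of $\lambda$ on a set $T$ of coordinates has density $\sum_{I\subseteq T}q_I$ with respect to the Gaussian law. This equals $1$ for $|T|\le k$. By induction, $q_\emptyset=1$ and $q_I=0$ for $1\le|I|\le k$. Thus $q-1$ is a finite linear combination of functions $\chi_{I,\theta}$ with $|I|\ge k+1>s$.

Let $V_N$ be spanned by $1$ and the test functions of $\mathcal A_N$. By Lemma IV.1 and Markov's inequality, there are positive $\varepsilon_N\to0$ such that a fraction $1-o(1)$ of the tuples satisfy
$$
\mathbb E[f1_{G_N}q(y_{\mathbf j})]\le\mathbb E[f1_{G_N}]+\varepsilon_N\mathbb Ef\le(1+\varepsilon_N)\mathbb Ef\qquad\forall f\in(V_N)_+ .
$$
For each of these tuples, Lemma II.3(i) and (2) give $\nu\in\mathcal A_N$ with
$$
\nu\ge(1+2\varepsilon_N)^{-1}\,1_{G_N}\,q(y_{\mathbf j})\,\mu .
$$

Now $q$ is bounded and continuous, and $\mu(G_N)\to1$. By the central limit theorem, the image of the right side under $y_{\mathbf j}$ converges weakly to $\lambda$ along any sequence of such tuples. In particular its mass tends to one, so the remaining part of $\nu$ has vanishing mass. Hence, for large $N$, the law of $y_{\mathbf j}$ under $\nu$ lies in $\mathcal U$ for all these tuples. ∎

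### C. The optimal back-off

Write $\bar y=m^{-1/2}\sum_ly_l$ and define
$$
R^\star(N,n,m)=\inf_{\mathcal A\in\mathfrak C(N,n)}\ \max_{\mathbf j\in\mathcal J}R_{\mathcal A}(a_{\mathbf j}),\qquad 
c_{k,m}=\sup_{\lambda\in\mathcal G_{k,m}}\mathrm{AVaR}^\lambda_\alpha[\bar y].
$$

**Theorem IV.3.** *Fix integers $k\ge1$, $m\ge2$ and a real $s\in(k,k+1)$. Then*
$$
\lim_{N\to\infty}R^\star(N,N^s,m)=c_{k,m}.
$$
*Moreover, for every $\varepsilon>0$ and every sequence $\mathcal A_N\in\mathfrak C(N,N^s)$, a fraction $1-o(1)$ of the tuples satisfy $R_{\mathcal A_N}(a_{\mathbf j})>c_{k,m}-\varepsilon$.*

*Proof.* By lower semicontinuity, the laws with $\mathrm{AVaR}_\alpha[\bar y]>c_{k,m}-\varepsilon$ form a weakly open set, and this set meets $\mathcal G_{k,m}$. Theorem IV.2 gives the second claim, and with it the lower bound on the limit.

For the upper bound, let $\mathcal A_N$ fix at their true values the means of
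$$
\prod_{l=1}^k(v_{j_l}\cdot\mathbf w)^{\beta_l},\qquad j_l\in\mathbb N_{1:L},\quad\beta_l\in\mathbb N_{0:\lfloor\log N\rfloor}.
$$
Its size is at most $N^k(1+\log N)^k$, which is below $N^s$ for large $N$.

Take any sequences $\nu_N\in\mathcal A_N$ and $\mathbf j_N\in\mathcal J$. Each mixed moment of at most $k$ modes eventually has the same value under $\nu_N$ as under $\mu$. That value converges to the Gaussian moment, by the central limit theorem and Hoeffding's tail bound. So the laws of $y_{\mathbf j_N}$ under $\nu_N$ have bounded second moments and are tight. By the method of moments, all their limit points lie in $\mathcal G_{k,m}$. Therefore $\limsup_N\mathrm{AVaR}_\alpha^{\nu_N}[a_{\mathbf j_N}\cdot\mathbf w]\le c_{k,m}$. ∎

It remains to evaluate the constants. For $k\ge2$, let $c_k$ be the supremum of $\mathrm{AVaR}_\alpha$ over laws on $\mathbb R$ whose first $k$ moments exist and equal those of $\gamma$.

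**Lemma IV.4.**

*(i) $c_{1,m}=\sqrt m\,c_\infty$.*

*(ii) $c_{k,m}=c_\infty$ for $k\ge m$, and $c_{k,m}>c_\infty$ for $k<m$.*

*(iii) For $k\ge2$, $c_{k,m}\le c_k$ and $\lim_{m\to\infty}c_{k,m}=c_k$.*

*(iv) $c_2=c_3=\sqrt{(1-\alpha)/\alpha}$.*

*Proof.* See App. B. ∎

**Corollary IV.5.**

*(i) For fixed $m\ge2$, $R^\star(N,N^s,m)\to c_\infty$ if $s>m$, while $\liminf_NR^\star(N,N^s,m)>c_\infty$ if $s<m$.*

*(ii) For every $\varepsilon>0$ there is an $m$, depending only on $\varepsilon$ and $\alpha$, with the following property. If $s<4$ and $\mathcal A_N\in\mathfrak C(N,N^s)$, then a fraction $1-o(1)$ of the tuples satisfy*
$$
R_{\mathcal A_N}(a_{\mathbf j})>\sqrt{(1-\alpha)/\alpha}-\varepsilon .
$$
*On the other hand, for $N\ge3$ some set in $\mathfrak C(N,N^2)$ has back-off at most $\sqrt{(1-\alpha)/\alpha}$ for every unit response.*

*Proof.* The class $\mathfrak C(N,n)$ grows with $n$, so it suffices to consider noninteger exponents above $1$. Part (i) follows from Theorem IV.3 and Lemma IV.4(ii). For the lower bound in (ii), take $s\in(3,4)$ and use Lemma IV.4(iii) and (iv) with $k=3$. For the upper bound, fix all $N(N+3)/2\le N^2$ first and second moments and apply (1). ∎

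At the level $\alpha=0.2$ used in [1], $c_\infty\approx1.40$ and the Cantelli back-off is $2$. At $\alpha=0.01$ the values are about $2.67$ and $9.95$.

**Remark IV.6.** It is essential that one set serves many responses. For a single known $a$, the test function $[a\cdot\mathbf w-\tau]_+$, with $\tau$ the true $(1-\alpha)$-quantile, gives the exact back-off. Generating constraints during the optimization, as in [4], is therefore a way around the bounds. Our results concern the risk predicted over the horizon and make no claim about receding horizon cost. For fixed $m$, the behavior of $R^\star$ at the integer exponents where the limit jumps remains open.

## Appendix

### A. Trigonometric densities

**Lemma A.1.** *The laws $q\gamma_m\in\mathcal G_{k,m}$ with $q$ a trigonometric polynomial are weakly dense in $\mathcal G_{k,m}$.*

*Proof.* Let $y\sim\lambda\in\mathcal G_{k,m}$. Let $K$ be a Fejér kernel on $\mathbb R/T\mathbb Z$, normalized as a probability density, of order so high that $[-1/T,1/T]$ has mass at least $1-1/T$. Obtain $\zeta_l$ from $y_l$ by adding independent noise with density $K$, modulo $T$. Given $\zeta$, draw the $y'_l$ independently with laws
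$$
\frac{K(\zeta_l-x)}{Z(\zeta_l)}\,\gamma(dx),\qquad Z(\zeta_l)=\int K(\zeta_l-x)\,\gamma(dx).
$$
Here $Z$ is continuous and positive on the circle.

This is the conditional law of $y_l$ given $\zeta_l$, so $(y'_l,\zeta_l)$ has the same law as $(y_l,\zeta_l)$. Each $y_l'$ depends only on $y_l$ and its own independent randomness. Hence the law of $y'$ lies in $\mathcal G_{k,m}$. Its density with respect to $\gamma_m$ is $q(x)=\mathbb E\prod_lK(\zeta_l-x_l)/Z(\zeta_l)$, a trigonometric polynomial.

As $T\to\infty$, with probability tending to one, both $y_l$ and $y'_l$ lie in $[-T/4,T/4]$ and within $1/T$ of $\zeta_l$ modulo $T$. On this event $|y_l-y'_l|\le2/T$. ∎

### B. Proof of Lemma IV.4

*(i)* Subadditivity of $\mathrm{AVaR}_\alpha$ gives the upper bound. The coupling $y_1=\dots=y_m$ attains it.

*(ii)* For $k\ge m$ we have $\mathcal G_{k,m}=\{\gamma_m\}$. Let $k<m$, and let $\tau_*$ be the $(1-\alpha)$-quantile of $\gamma$. Since $[\,\cdot-\tau_*]_+$ is not a polynomial, the distributional derivative $\partial_1\cdots\partial_m[\bar y-\tau_*]_+$ is nonzero. So there are $\zeta_l\in C_c^\infty(\mathbb R)$ such that
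$$
F_1(\tau)=\alpha^{-1}\int[\bar y-\tau]_+\prod_l\zeta_l'(y_l)\,dy
$$
is positive at $\tau_*$. The function $F_1$ is continuous. It is also bounded, because the product has compact support and integral zero.

For small $\varepsilon>0$, the measure $\gamma_m+\varepsilon\prod_l\zeta_l'(y_l)\,dy$ is nonnegative and lies in $\mathcal G_{m-1,m}\subseteq\mathcal G_{k,m}$. Under it, $\mathrm{AVaR}_\alpha[\bar y]=\min_\tau(F_0+\varepsilon F_1)(\tau)$, where $F_0(\tau)=\tau+\alpha^{-1}\int[z-\tau]_+\,d\gamma(z)$. The convex function $F_0$ attains its minimum $c_\infty$ only at $\tau_*$. Near $\tau_*$ the term $F_1$ is bounded below by a positive constant, and elsewhere so is $F_0-c_\infty$. Hence the minimum exceeds $c_\infty$ for small $\varepsilon$.

*(iii)* Under any law in $\mathcal G_{k,m}$, the first $k$ moments of $\bar y$ are Gaussian. This gives $c_{k,m}\le c_k$. By lower semicontinuity, it remains to approximate any law $\lambda$ with these moments by laws of $\bar y$, for all large $m$.

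We first reduce to $\lambda=\phi\gamma$ with $\phi$ bounded and continuous. Fix $h_0,\dots,h_k\in C_c(\mathbb R)$ with $\int h_iz^j\,d\gamma=\delta_{ij}$ for $i,j\in\mathbb N_{0:k}$. Truncating and smoothing $\lambda$ gives a nearby law $\phi_0\gamma$ with $\phi_0\in C_c(\mathbb R)$ and moment errors at most $\delta$. For suitable $|t_i|\le\delta$, the function $\phi=\varepsilon+(1-\varepsilon)\phi_0+\sum_it_ih_i$ has exactly the required moments. It is nonnegative when $\delta$ is small relative to $\varepsilon$, and $\phi\gamma\to\lambda$ as $\varepsilon\to0$ and the approximation is refined.

Let $Z_1,Z_2,\dots$ be independent standard Gaussians and $b=(|Z_1|,\dots,|Z_m|)/\sqrt m$. Almost surely $\|b\|_2\to1$ and $\|b\|_\infty\to0$. Fix such a realization, let $\sigma$ be uniform on $\{\pm1\}^m$, and write $\sigma^T=\prod_{l\in T}\sigma_l$. With $\mathrm{He}_j$ the monic Hermite polynomial, we claim that
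$$
\sum_{|T|=j}\big|\mathbb E[\phi(b\cdot\sigma)\sigma^T]\big|^2\ \longrightarrow\ \frac1{j!}\Big|\int\phi\,\mathrm{He}_j\,d\gamma\Big|^2 \tag{8}
$$
for each fixed $j$ and every bounded continuous $\phi$.

For $\phi(z)=e^{i\theta z}$, the coefficient on the left is
$$
\prod_{l\notin T}\cos(\theta b_l)\prod_{l\in T}i\sin(\theta b_l)=\big((i\theta)^je^{-\theta^2/2}+o(1)\big)\prod_{l\in T}b_l,
$$
uniformly in $T$. Here $(i\theta)^je^{-\theta^2/2}=\int\phi\,\mathrm{He}_j\,d\gamma$, and $\sum_{|T|=j}\prod_{l\in T}b_l^2\to1/j!$. Linearity of the coefficients gives (8) for trigonometric polynomials. These are dense in $L^2(\gamma)$, so Parseval's identity and the central limit theorem for $b\cdot\sigma$ extend (8) to bounded continuous $\phi$.

For our $\phi$, the limit in (8) is $1$ for $j=0$ and $0$ for $1\le j\le k$. By [13, Thm. 1.1], a density $\psi$ on $\{\pm1\}^m$ is within total variation distance
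$$
e^k\Big(\sum_{1\le|T|\le k}\mathbb E[\psi\,\sigma^T]^2\Big)^{1/2}
$$
of a law of $k$-wise independent uniform signs. Apply this to $\psi=\phi(b\cdot\sigma)/\mathbb E[\phi(b\cdot\sigma)]$, or to $\psi=1$ if the denominator vanishes. Allowing an extra error $1/m$, the approximating law can be taken from a countable dense subset of such laws, and hence measurably in $b$.

Draw $\sigma$ from that law and put $y_l=\sigma_l|Z_l|$. Then the law of $y$ lies in $\mathcal G_{k,m}$. Almost surely, the conditional law of $\bar y=b\cdot\sigma$ converges to $\phi\gamma$. By dominated convergence, so does its unconditional law.

*(iv)* By (1), $c_3\le c_2\le\sqrt{(1-\alpha)/\alpha}$. This value is attained by the standardized two-point law with mass $\alpha$ at $\sqrt{(1-\alpha)/\alpha}$. Let $m_3$ be its third moment. If $m_3=0$, we are done.

Otherwise, mix in an atom at $-M\operatorname{sign}(m_3)$ with weight $t|m_3|/M^3$, where $t\in[0,2]$. As $M\to\infty$, the mean, variance and third central moment tend to $0$, $1$ and $(1-t)m_3$, uniformly in $t$. So for large $M$ some $t$ makes the third central moment vanish. After standardization, these laws have moments $(0,1,0)$ and converge weakly to the two-point law. Lower semicontinuity gives $c_3\ge\sqrt{(1-\alpha)/\alpha}$. ∎
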